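# The exact round complexity of long-horizon distributed model predictive control with private convex constraints on arbitrary communication networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately a distributed model predictive control problem can be solved in $k$ communication rounds, for a given linear plant and a given communication network. The dynamics and the quadratic cost are public. Each subsystem has arbitrary private convex constraints and costs on its own trajectory, and the optimal inputs or multipliers have bounded norm. As the horizon grows, the smallest worst-case error over all randomized protocols, with messages of at least quadratic and at most subexponential length in the horizon, converges to the value of a frequency-domain semidefinite program. This holds for every $k$ and every known sequence of directed communication graphs, and the program supplies step matrices that approach the value. On a fixed connected undirected graph, a block Toeplitz completion problem gives the exact linear rate for stable input-constrained plants, and the exact constant in the $1/k$ rate for controllable state-constrained plants. The lower bounds use polyhedral constraints that couple different time steps.**

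## I. Introduction

In distributed model predictive control (DMPC), a round of communication usually costs more than a large amount of local computation. Accelerated dual gradient methods were used in [9] to save rounds. Giselsson [6] saved many more by replacing the scalar step size with a block-diagonal step matrix $L$, computed offline from a semidefinite program. His iteration bound depends on a multiplier bound and on $\|Z^TLZ\|$, where $Z$ spans the null space of the dual Hessian. The choice of metric was developed further in [7], [8]. These results concern particular algorithms. They leave open how many rounds a given plant requires on a given network.

The lower bounds for distributed optimization in [1], [16], [20] hold up to constants, for worst-case members of a problem class, and for algorithms that use prescribed operations. Multi-round bounds without such a restriction are asked for in [1]. Exactly optimal methods are known in several centralized oracle models [12], [14], [19], and exact rates are known for some individual distributed methods [18]. We know of no exact result for a prescribed coupling and an unrelated communication graph. In that situation, different nodes hold information of different ages, and a single product with the Hessian can take as many rounds as the diameter.

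This paper solves that problem for long horizons and private convex local terms. Theorem 1 identifies the minimax error after $k$ rounds with the value $\epsilon_k$ of a semidefinite program, for any known sequence of directed graphs. Theorem 2 shows that on a fixed connected undirected graph
$$
\epsilon_k^{1/k}\to e^{-\alpha^\star},\qquad k\epsilon_k\to\tfrac12\sqrt{\tau^\star},
$$
where $\alpha^\star$ and $\tau^\star$ are defined by matrix inequalities whose size does not depend on $k$. The optimal methods use one step matrix for each age of information. On the complete graph, $\tau^\star$ is the smallest possible value of the counterpart of $\|Z^TLZ\|$ at the worst frequency.

The upper bounds hold for every horizon. The lower bounds need a horizon that is long compared with $k$, and private constraints with long descriptions. Some condition of the latter kind is unavoidable: if all constraints are public, the nodes can relay the initial state and each solve the whole problem.

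Several ideas are borrowed. Algorithm design by semidefinite programming, with orthogonality conditions on the dual side, comes from [5], [4]. Mixing frequencies to make constant multipliers lossless is familiar from robust control [10]. The communication argument is a form of pointer chasing and round elimination [13], [11]. The exponential weights in Section V resemble those of [3].

## II. Problem setup

The plant $x_{\ell+1}=Ax_\ell+Bu_\ell$ consists of $M\ge2$ subsystems, or nodes, each with at least one state. Node $i$ owns the part $y_\ell^i=(x_\ell^i,u_\ell^i)$ of $y_\ell=(x_\ell,u_\ell)$. The stage cost is $\frac12y_\ell^THy_\ell$ with $H=\operatorname{blkdiag}(Q,R)$, where $Q$ and $R$ are positive definite and block diagonal over the nodes. These data are public. Node $i$ also has a private closed proper convex function $h_i$, for instance the indicator function of its constraints. We consider two settings.

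*Setting I (input constraints).* The matrix $A$ is Schur stable, the initial state $\bar x$ is known to all nodes, and $u_\ell=0$ for $\ell\ge N$. With $\mathbf z_i=(u_0^i,\dots,u_{N-1}^i)$, we minimize
$$
\tfrac12\sum_{\ell\ge0}y_\ell^THy_\ell+\sum_ih_i(\mathbf z_i).
$$
The Hessian is block Toeplitz with symbol
$$
T(\omega)=R+G(\omega)^\dagger QG(\omega),\qquad G(\omega)=(e^{\mathrm i\omega}I-A)^{-1}B,
$$
where $\dagger$ is the conjugate transpose. Let $g_i$ be $h_i$ plus the linear term in $\mathbf z_i$ caused by $\bar x$.

*Setting S (state and input constraints).* The pair $(A,B)$ is controllable, and $h_i$ acts on $\mathbf y_i=(y_0^i,\dots,y_{N-1}^i)$. We minimize
$$
\tfrac12\sum_{\ell\in\mathbb Z}y_\ell^THy_\ell+\sum_ih_i(\mathbf y_i)
$$
over all square-summable trajectories of the plant. When $h_i$ includes the constraint $x_0^i=\bar x_i$, the past contributes a constant. The problem is then the usual MPC problem with the LQR terminal cost.

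A multiplier sequence $\mathbf z$ supported on $0,\dots,N-1$ generates the trajectory $-T\mathbf z$, where $T$ is the convolution operator with symbol
$$
T(\omega)=H^{-1}-H^{-1}E^\dagger(EH^{-1}E^\dagger)^{-1}EH^{-1},\qquad E=[\,e^{\mathrm i\omega}I-A,\ -B\,].
$$
Note that $THT=T$. We work with the dual problem, and let $g_i$ be the convex conjugate of $h_i$.

In both settings we obtain
$$
\min_{\mathbf z}\ \tfrac12\mathbf z^T\mathbf T\mathbf z+\sum_{i=1}^Mg_i(\mathbf z_i), \tag{1}
$$
where $\mathbf T$ is the horizon-$N$ Toeplitz matrix of a continuous symbol with $T(\omega)\succeq0$ and $T(-\omega)=\overline{T(\omega)}$. If $\mathbf z^\star$ solves (1), then $\|\mathbf z-\mathbf z^\star\|_{\mathbf T}$ is the distance, in the norm given by $H$, between the trajectory generated by $\mathbf z$ and the optimal one.

### A. Assumptions and definitions

A *schedule* is a sequence of directed graphs $\mathcal G_1,\mathcal G_2,\dots$ on the nodes, known in advance.

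**Definition 1:** In round $t$ of a *protocol*, each node $i$ sends a string of $b_N$ bits to its out-neighbors in $\mathcal G_t$. The string is any measurable function of $g_i$, of the strings received in earlier rounds, and of shared random numbers. After round $k$, an estimate $\hat{\mathbf z}$ is computed from all strings sent and the random numbers. The minimax error is
$$
\mathcal E_{k,N}=\inf_{\text{protocols}}\ \sup_{g}\ \mathbb E\|\hat{\mathbf z}-\mathbf z^\star\|_{\mathbf T},
$$
where $g$ ranges over the instances of (1) that have a solution with $\|\mathbf z^\star\|\le1$.

Thus we bound the optimal inputs in Setting I, and the optimal multipliers, including those of the initial condition, in Setting S. A different bound scales the error proportionally.

**Assumption 1:** The message length satisfies $b_N\ge N^2$ and $\ln b_N=o(N)$.

We write $(j,s)\to(i,t)$ if $s\le t$ and data held by node $j$ at the start of round $s$ can be relayed to node $i$ by the start of round $t$. This relation is transitive and includes $(i,s)\to(i,t)$ for $s\le t$.

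### B. Notation

We use $\langle x,y\rangle=x^\dagger y$ and $\|x\|_T^2=\langle x,Tx\rangle$. The subscripts $i,j$ refer to the partition into nodes. Bold symbols denote sequences over the horizon and Toeplitz matrices. Given vectors $z^\star,z^1,\dots,z^k$, we put $z^0=0$ and define the increments
$$
v_s=z^{s+1}-z^s\quad(0\le s<k),\qquad v_k=z^\star-z^k .
$$
Then $z^\star-z^t=\sum_{s\ge t}v_s$.

## III. Distributed algorithm

The algorithm has three kinds of parameters:

- weights $w_i^t\ge0$, which do not depend on frequency;
- step matrices $L^{ts}(\omega)$, with $L_{ij}^{ts}=0$ unless $(j,s)\to(i,t)$;
- output matrices $F^t(\omega)$.

Define the real quadratic form
$$
\mathcal M=\sum_{t=1}^k\sum_{i=1}^M\operatorname{Re}\Big\langle z_i^\star-z_i^t,\ \sum_{s=1}^t(L^{ts}z^s)_i-w_i^t(Tz^\star)_i\Big\rangle
$$
and consider the condition
$$
\Big\|z^\star-\sum_{t=1}^kF^tz^t\Big\|_{T(\omega)}^2+\mathcal M\le\epsilon^2\|z^\star\|^2
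\quad\text{for all complex }z^\star,z^1,\dots,z^k. \tag{2}
$$
A Schur complement turns (2) into a linear matrix inequality in $(\epsilon^2,w,L,F)$. We define
$$
\epsilon_k=\inf\{\epsilon\ge0:\ \text{for some }w\ge0,\ (2)\text{ is solvable in }(L,F)\text{ at every }\omega\in[0,\pi]\}. \tag{3}
$$

**Algorithm 1: Distributed algorithm with delayed step matrices**

For $t=1,\dots,k$, node $i$ does the following.

1) Solve the local inclusion
$$
0\in w_i^t\,\partial g_i(\mathbf z_i^t)+\sum_{(j,s)\to(i,t)}\mathbf L_{ij}^{ts}\mathbf z_j^s
$$
for $\mathbf z_i^t$.

2) Send $\mathbf z_i^t$ and all other iterates known to the node.

The estimate $\hat{\mathbf z}$ is a sequence supported on $0,\dots,N-1$ that is nearest, in the seminorm $\|\cdot\|_T$, to the filtered sequence $\sum_tF^t\mathbf z^t$.

**Proposition 1:** For every $\epsilon>\epsilon_k$ there are parameters, independent of $N$, for which Algorithm 1 is well defined and satisfies $\|\hat{\mathbf z}-\mathbf z^\star\|_{\mathbf T}\le\epsilon\|\mathbf z^\star\|$ in exact arithmetic. Under Assumption 1, $\limsup_N\mathcal E_{k,N}\le\epsilon_k$.

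*Proof.* Take parameters that satisfy (2) with some $\epsilon'<\epsilon$, and let $\eta=\epsilon^2-\epsilon'^2$. Add $2\eta(z^t-z^{t-1})$ to $\sum_sL^{ts}z^s$. Since
$$
2\sum_t\operatorname{Re}\langle z^\star-z^t,z^t-z^{t-1}\rangle=\|z^\star\|^2-\sum_s\|v_s\|^2,
$$
condition (2) now holds for $\epsilon$ with margin $\eta\sum_s\|v_s\|^2$. By continuity and compactness, we can keep half of this margin while taking $L$ and $F$ piecewise constant in $\omega$ and all weights positive. Extend $L$ and $F$ to negative frequencies by conjugation, so that the corresponding operators are real.

Setting all variables except $z^t$ to zero shows that the Hermitian part of the block-diagonal matrix $L^{tt}$ is at least $\eta I$. Step 1 therefore has a unique solution. It is Lipschitz in the received data, uniformly in $N$ and $g$.

Apply (2) to the Fourier transforms of $\mathbf z^\star,\mathbf z^1,\dots,\mathbf z^k$ and integrate. Because $-(\mathbf T\mathbf z^\star)_i\in\partial g_i(\mathbf z_i^\star)$, each term of $\mathcal M$ has a nonnegative integral by monotonicity of $\partial g_i$. The final projection does not increase the error, which proves the first claim.

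The margin also bounds all iterates by a constant times $\|\mathbf z^\star\|$. Rounding each transmitted coordinate to precision $1/N$ thus needs $O(N\log N)$ bits per message and changes the error by $O(N^{-1/2})$. □

## IV. Lower bounds for arbitrary protocols

We now show that no protocol improves on (3). A dual solution of (3) is a Gaussian model of the iterates. We will turn this model into a random control problem.

**Definition 2:** A *test* is a random tuple $(\omega,z^\star,z^1,\dots,z^k)$ in which $\omega$ takes finitely many values, the vectors are jointly circular complex Gaussian with mean zero given $\omega$, and
$$
\mathbb E\big[(z_i^\star-z_i^t)(z_j^s)^\dagger\mid\omega\big]=0\quad\text{whenever }(j,s)\to(i,t), \tag{4}
$$
$$
P_i^t:=\mathbb E\operatorname{Re}\langle z_i^\star-z_i^t,(T(\omega)z^\star)_i\rangle\le0\quad\text{for all }i,t. \tag{5}
$$
Its *value* is $\mathbb E\|\psi\|_{T(\omega)}^2$, where $\psi=z^\star-\mathbb E[z^\star\mid\omega,z^1,\dots,z^k]$. It is *normalized* if $\mathbb E\|z^\star\|^2=1$.

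For every test and all parameters as in Section III,
$$
\mathbb E\mathcal M=-\sum_{i,t}w_i^tP_i^t\ge0. \tag{6}
$$

**Lemma 1:** The supremum of the values of normalized tests is $\epsilon_k^2$.

*Proof.* By (2) and (6), no value exceeds $\epsilon_k^2$.

For the converse, let $\mathcal W$ be the set of covariance matrices of $(z^\star,z^1,\dots,z^k)$ that satisfy (4) and $\mathbb E\|z^\star\|^2=1$. Condition (4) makes the increments of each node uncorrelated, so $\mathbb E\|z^\star\|^2=\sum_s\mathbb E\|v_s\|^2$. Hence $\mathcal W$ is compact. For $W\in\mathcal W$ and a fixed $\omega$, let
$$
f(\omega,W)=\min_F\mathbb E\Big\|z^\star-\sum_tF^tz^t\Big\|^2_{T(\omega)},
$$
and let $P(\omega,W)$ be the vector of the numbers $P_i^t$. Since $f$ is upper semicontinuous, the set
$$
\mathcal S=\{(\phi,P(\omega,W)):\ \omega\in[0,\pi],\ W\in\mathcal W,\ 0\le\phi\le f(\omega,W)\}
$$
is compact.

Let $0\le\epsilon<\epsilon_k$ and $w\ge0$. At some $\omega$, condition (2) has no solution. Apply the minimax theorem [17] to the difference of its two sides, averaged against a covariance matrix of trace one. This gives a nonzero covariance matrix for which the expected difference is nonnegative for all $(L,F)$. The term linear in $L$ must vanish, which is (4). After normalization we obtain a point of $\mathcal S$ with $\phi-w^TP\ge\epsilon^2$.

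Suppose that the convex hull of $\mathcal S$ misses $\{\phi\ge\epsilon^2,\ P\le0\}$. Strict separation gives $w_0\ge0$ and $w\ge0$ with $w_0(\phi-\epsilon^2)-w^TP<0$ on $\mathcal S$. By compactness we may take $w_0>0$, which contradicts the previous paragraph. Some finite convex combination of points of $\mathcal S$ therefore defines a normalized test of value at least $\epsilon^2$. □

### A. From a test to private data

Fix $k$ and a normalized test, and put $\nu_i=\mathbb E\|z_i^\star\|^2$. Let $W(\omega)$ be the conditional covariance of $(z^\star,z^1,\dots,z^k,\psi)$. Put $\theta_N=(\ln b_N/N)^{1/2}$ and
$$
\Sigma(\omega)=\frac1{2\theta_NN}\int_{\omega-\theta_N}^{\omega+\theta_N}e_\varphi e_\varphi^\dagger\,d\varphi,\qquad e_\varphi=(e^{\mathrm i\varphi\ell})_{\ell=0}^{N-1}.
$$
Then $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le\pi/(N\theta_N)$. Let $(\mathbf z^\circ,\mathbf z^1,\dots,\mathbf z^k,\boldsymbol\psi)$ be real Gaussian with mean zero and covariance
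$$
\mathbb E\operatorname{Re}\big(W(\omega)\otimes\Sigma(\omega)\big).
$$
Let $\mathbf v_s$ be the increments, with $\mathbf z^\circ$ in the role of $z^\star$. Vanishing covariances carry over from the test. Therefore:

(a) For each $(i,t)$, the tuple $(\mathbf v_{i,t},\dots,\mathbf v_{i,k})$ is independent of $\{\mathbf v_{j,s-1}:(j,s)\to(i,t)\}$. In particular, the increments of one node are independent.

(b) The vector $\boldsymbol\psi$ is independent of $(\mathbf z^\circ-\boldsymbol\psi,\mathbf z^1,\dots,\mathbf z^k)$.

Let $\bar b=kMb_N$ be the total number of bits sent, and let $K=\bar b^2$. Node $i$ receives a labeled $K$-ary tree of depth $k$. Along a uniformly random path from the root to a leaf, the labels are $\mathbf v_{i,0},\dots,\mathbf v_{i,k}$. Every other vertex at depth $s$ carries a *decoy*, which is an independent copy of $\mathbf v_{i,s}$. Paths and decoys are drawn independently, and the path is not revealed. Let $\mathcal P_i$ be the convex hull of the $K^k$ root-to-leaf sums of labels. Then $\mathbf z_i^\circ\in\mathcal P_i$.

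Below, $o(1)$ means convergence to zero in probability as $N\to\infty$, uniformly over the labels. Consider the inner product of two labels, or of a label and $\boldsymbol\psi$, or of $\boldsymbol\psi$ with itself, possibly weighted by $\mathbf T$. By Fejér's theorem, its mean tends to the real part of the corresponding mean in the test. For a decoy and any other vector, the mean is zero.

All covariances have bounded trace and norm $O(1/(N\theta_N))$. By the Hanson–Wright inequality [15], a fixed deviation from the mean has probability at most $2e^{-cN\theta_N}$ for some $c>0$. There are $b_N^{O(1)}$ labels and $\ln b_N=o(N\theta_N)$, so all these inner products are within $o(1)$ of their limits. Consequently, for all $\mathbf q_i\in\mathcal P_i$,
$$
\|\mathbf q_i\|^2\le\nu_i+o(1),\qquad \langle(\mathbf T\mathbf z^\circ)_i,\mathbf q_i-\mathbf z_i^\circ\rangle\ge-o(1). \tag{7}
$$
Indeed, it suffices to check the root-to-leaf sums. For a path that leaves the hidden one at depth $t$, the second expression is $-P_i^t+o(1)$.

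### B. What the messages can reveal

Let $\Omega$ consist of $(\mathbf z^\circ,\mathbf z^1,\dots,\mathbf z^k,\boldsymbol\psi)$ and the hidden paths.

**Lemma 2:** For every deterministic $k$-round protocol whose inputs are the trees, there is a simulated transcript that depends only on $\mathbf z^1,\dots,\mathbf z^k$, the paths and independent random numbers, with the following property. The joint law of $\Omega$ and the simulated transcript is within total variation $O(\bar b^{-1/2})$ of the joint law of $\Omega$ and the true transcript. The implied constant depends only on $k$ and $M$.

*Proof.* Let $S_{i,s}$ be the position and label of the depth-$s$ vertex on the hidden path of node $i$. Fix a round $t$. Let $\mathsf P''$ be the law of tree $i$ given all $S_{i,s}$, and let $\mathsf P'$ be its law given only $S_{i,<t}$.

Given the transcript before round $t$, let $\mathcal R$ be the set of trees for which node $i$ would have sent its recorded strings, having received the recorded ones. Partition $\mathcal R$ into sets $\mathcal R_a$ according to the string $a$ sent in round $t$.

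The trees are independent given $\Omega$, and observing a transcript restricts each tree separately. In the true protocol, the strings of round $t$ are therefore conditionally independent, and node $i$ sends $a$ with probability $\mathsf P''(\mathcal R_a)/\mathsf P''(\mathcal R)$. In the simulation, let it send $a$ with probability $\mathsf P'(\mathcal R_a)/\mathsf P'(\mathcal R)$, or a fixed string if $\mathsf P'(\mathcal R)=0$. This uses only labels of depth below $k$, so the simulation has the stated form.

By induction, the simulated strings that node $i$ has sent or received before round $t$ depend only on independent random numbers and on those $S_{j,s-1}$ with $(j,s)\to(i,t)$. By (a), in the simulation $S_{i,\ge t}$ is independent of $S_{i,<t}$ and the sets $\mathcal R_a$ taken together.

Next, for any fixed set $\mathcal U$ of trees, averaging over $S_{i,\ge t}$ gives
$$
\mathbb E\,|\mathsf P''(\mathcal U)-\mathsf P'(\mathcal U)|\le\mathsf P'(\mathcal U)\sqrt{\frac2K\ln\frac1{\mathsf P'(\mathcal U)}}. \tag{8}
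$$
To see this, note that given $S_{i,<t}$, the remaining labels are independent of one another and of the rest of the path. Conditioning on $\mathcal U$ gives a law with relative entropy $\ln(1/\mathsf P'(\mathcal U))$. If the later branching choices are fixed, the $K$ choices at depth $t$ select disjoint groups of labels. Relative entropy with respect to a product measure is superadditive. Hence the law of $S_{i,\ge t}$ given $\mathcal U$ has relative entropy at most $K^{-1}\ln(1/\mathsf P'(\mathcal U))$ with respect to its prior. Bayes' rule and Pinsker's inequality give (8).

The total variation distance between the two rules for sending a string is at most
$$
\sum_a|\mathsf P''(\mathcal R_a)-\mathsf P'(\mathcal R_a)|\,/\,\mathsf P'(\mathcal R).
$$
By (8) and Jensen's inequality, its average over $S_{i,\ge t}$ is at most
$$
\sqrt{\frac2K\ln\frac{2^{\bar b}}{\mathsf P'(\mathcal R)}}.
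$$
In the true protocol, the tree lies in $\mathcal R$, and there are at most $2^{\bar b}$ possible sets $\mathcal R$. The event $\mathsf P'(\mathcal R)\le2^{-2\bar b}$ thus has true probability at most $2^{-\bar b}$.

Let $\Delta_t$ be the distance between the two joint laws after round $t$. The same event has simulated probability at most $2^{-\bar b}+\Delta_{t-1}$. Therefore
$$
\Delta_t\le(M+1)\Delta_{t-1}+M\Big(2^{-\bar b}+\sqrt{6\bar b/K}\Big),\qquad\Delta_0=0 .
$$
Since $K=\bar b^2$, the lemma follows. □

We can now prove the main result.

**Theorem 1:** Consider Setting I or Setting S under Assumption 1. For every schedule and every $k\ge1$,
$$
\lim_{N\to\infty}\mathcal E_{k,N}=\epsilon_k .
$$
The lower bound already holds for instances with $\bar x=0$ in which every $h_i$ is the indicator function of a polyhedron.

*Proof.* Proposition 1 gives the upper bound. Fix a normalized test of value $f$ and a number $\delta>0$. We first construct from the trees an instance that, with probability tending to one, has a solution with
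$$
\|\mathbf z^\star-\mathbf z^\circ\|_{\mathbf T}^2\le\delta+o(1),\qquad\|\mathbf z^\star\|^2\le1+C\delta+o(1), \tag{9}
$$
where $C>0$ depends only on the public data.

*Setting I.* Impose $\mathbf z_i\in\mathcal P_i$. Optimality gives $\langle\mathbf T\mathbf z^\star,\mathbf z^\circ-\mathbf z^\star\rangle\ge0$, so
$$
\|\mathbf z^\star-\mathbf z^\circ\|^2_{\mathbf T}\le\langle\mathbf T\mathbf z^\circ,\mathbf z^\circ-\mathbf z^\star\rangle .
$$
Both parts of (9) now follow from (7).

*Setting S.* By controllability, every $x_0$ occurs in a square-summable trajectory. The block of $\mathbf T$ belonging to $x_0$ is therefore positive definite, and it does not depend on $N$. In particular, each $T_{ii}$ is nonzero at some frequency.

Using $\Sigma$ at such a frequency, draw independent public Gaussian vectors $\mathbf r_i$, supported on node $i$, with
$$
\|\mathbf r_i\|_{\mathbf T}^2=\delta\nu_i+o(1),\qquad\|\mathbf r_i\|^2\le C\delta\nu_i+o(1).
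$$
Their inner products with each other and with all labels, weighted by $\mathbf T$ or not, are $o(1)$. Put $\beta_i=-\mathbb E\operatorname{Re}\langle z_i^\star,(Tz^\star)_i\rangle$. Node $i$ imposes $x_0^i=0$ and, if $\nu_i>0$, the polyhedral constraint
$$
\langle\mathbf q+\mathbf r_i,\mathbf y_i\rangle\le\beta_i\quad\text{for all }\mathbf q\in\mathcal P_i .
$$
The dual problem is to minimize $J=\frac12\|\mathbf z\|_{\mathbf T}^2+\sum_i\beta_i\mu_i$ over
$$
\mathbf z_i=\mu_i(\mathbf q_i+\mathbf r_i)+\mathbf e_i,\qquad\mu_i\ge0,\quad\mathbf q_i\in\mathcal P_i .
$$
Here $\mathbf e$ is the multiplier of $x_0=0$, and $\mu_i=0$ when $\nu_i=0$.

The $x_0$-coordinates of $\mathbf T$ applied to a label or to $\mathbf r_i$ have variance $O(1/(N\theta_N))$, so they are uniformly $o(1)$. The minimizing $\mathbf e$ thus has norm $o(1)\|\mu\|$. With this $\mathbf e$, (7) gives
$$
J+\tfrac12\|\mathbf z^\circ\|_{\mathbf T}^2\ \ge\ \tfrac12\|\mathbf z-\mathbf z^\circ\|_{\mathbf T}^2-o(1)\|\mu\|\ \ge\ \tfrac\delta2\sum_i\nu_i\mu_i^2-o(1)(1+\|\mu\|^2).
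$$
The choice $\mathbf q=\mathbf z^\circ$, with $\mu_i=1$ whenever $\nu_i>0$, makes the left side $\delta/2+o(1)$. Hence the minimum is attained, and the primal quadratic program is feasible. At a minimizer, the first part of (9) holds and $\sum_i\nu_i\mu_i^2\le1+o(1)$. Together with (7), this gives the second part.

*The error.* Scale all polyhedra by $\lambda=(1+2C\delta)^{-1/2}$. The solution becomes $\lambda\mathbf z^\star$, which lies in the unit ball with probability tending to one. Run any protocol on this instance, and condition on its random numbers and on the $\mathbf r_i$. We may assume $\|\hat{\mathbf z}\|\le1$, because projecting onto the unit ball in the seminorm $\|\cdot\|_{\mathbf T}$ does not increase the error.

For the simulated transcript, (b) shows that $\boldsymbol\psi$ is independent of $\mathbf z^\circ-\boldsymbol\psi-\hat{\mathbf z}/\lambda$. The latter vector is bounded in probability, and the covariance of $\boldsymbol\psi$ tends to zero in norm. Their $\mathbf T$-inner product is therefore $o(1)$, and
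$$
\|\mathbf z^\circ-\hat{\mathbf z}/\lambda\|_{\mathbf T}^2\ge\|\boldsymbol\psi\|_{\mathbf T}^2-o(1)=f-o(1).
$$
By Lemma 2, the same holds for the true transcript. With (9), this gives $\liminf_N\mathcal E_{k,N}\ge\lambda(\sqrt f-\sqrt\delta)$. Let $\delta\to0$ and apply Lemma 1. □

## V. Iteration bounds

From now on, every round uses the same connected undirected graph, with distances $d_{ij}$ and diameter $D$. Then $(j,s)\to(i,t)$ means $t-s\ge d_{ij}$.

**Definition 3:** A sequence of Hermitian matrices $\Theta_m=\Theta_{-m}$ is *completable* if there are Hermitian $\Gamma_0,\dots,\Gamma_D$ with
$$
[\Gamma_{|s-u|}]_{s,u=0}^D\succeq0,\qquad(\Gamma_m)_{ij}=(\Theta_m)_{ij}\quad\text{for }0\le m\le d_{ij}. \tag{10}
$$
We define
$$
\alpha^\star=\sup\{\alpha\ge0:\ \cosh(\alpha m)T(\omega)\text{ is completable for every }\omega\},
$$
$$
\tau^\star=\inf\{\tau\ge0:\ \text{for some }c\ge0,\ (c+2m^2)T(\omega)+\tau I\text{ is completable for every }\omega\}.
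$$

The number $\tau^\star$ is finite: take $c=0$, $\Gamma_m=2m^2T$ for $m\ge1$, and $\Gamma_0=\tau I$ with $\tau$ large.

A positive semidefinite block Toeplitz matrix extends to an infinite one [2]. By averaging the extension with its time reversal, we may assume that $\Gamma_m=\Gamma_{-m}$ is defined for all $m$, and that $[\Gamma_{s-u}]$ is positive semidefinite.

The dual objects are *graph covariances*. These are sequences of Hermitian matrices $V_m=V_{-m}$ with
$$
\sum_mV_m\cos m\theta\succeq0\ \text{ for all }\theta,\qquad(V_m)_{ij}=0\ \text{ for }|m|>d_{ij},\qquad\operatorname{tr}V_0=1 .
$$
They form a compact set. Each is the covariance $\mathbb E\,\xi_s\xi_u^\dagger=V_{s-u}$ of a stationary circular Gaussian process. For a given $\omega$, we write
$$
\gamma_m=\operatorname{tr}(T(\omega)V_m),\qquad\tau_V=-2\sum_mm^2\gamma_m .
$$

**Lemma 3:** If $\Theta$ is not completable, then $\sum_m\operatorname{tr}(\Theta_mV_m)<0$ for some graph covariance $V$.

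*Proof.* The prescribed blocks of completable sequences form a convex cone. This cone is closed, because $\Gamma_0$ is fully prescribed and bounds the other $\Gamma_m$. A separating functional has the form $\sum_m\operatorname{tr}(\Gamma_mV_m)$, with the required zero pattern. It is nonnegative on $\Gamma_m=\cos(m\theta)xx^\dagger$, which gives $\sum_mV_m\cos m\theta\succeq0$. Since $V\ne0$, it can be normalized. □

We next show that a completion provides step matrices.

**Lemma 4:** If $\alpha>0$ and $\cosh(\alpha m)T(\omega)$ is completable for every $\omega$, then
$$
\epsilon_k\le\frac{2e^{-\alpha k}}{1-e^{-\alpha}}\max_\omega\|T(\omega)\|^{1/2}. \tag{11}
$$
If $c,\tau\ge0$ and $(c+2m^2)T(\omega)+\tau I$ is completable for every $\omega$, then $\limsup_k2k\epsilon_k\le\sqrt\tau$.

*Proof.* In either case, let $\Theta$ be the completable sequence and put $\Lambda_m=\Theta_m-\Gamma_m$. Then $(\Lambda_m)_{ij}=0$ for $|m|\le d_{ij}$. For scalars $a_s$ and increasing $b_s\ge0$, choose
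$$
w_i^t=b_t^2-b_{t-1}^2,\qquad\sum_sL^{ts}z^s=\phi_t-\phi_{t-1},\qquad\phi_t=2\sum_{u=0}^{t-1}a_ta_u\Lambda_{t-u}v_u. \tag{12}
$$
These step matrices have the required zero pattern. Summation by parts gives
$$
\mathcal M=b_0^2\|z^\star\|_T^2+\sum_{s,u=0}^k\Big\langle v_s,\Big(a_sa_u\Lambda_{s-u}-\frac{b_s^2+b_u^2}2T\Big)v_u\Big\rangle. \tag{13}
$$

For the first claim, take $a_s=b_s=e^{\alpha s}$. Then (13) becomes
$$
\mathcal M=\|z^\star\|_T^2-\sum_{s,u}\langle a_sv_s,\Gamma_{s-u}a_uv_u\rangle .
$$
Consider a normalized test, and equip random sequences $(x_s)$ with the seminorm $(\mathbb E\sum_{s,u}\langle x_s,\Gamma_{s-u}x_u\rangle)^{1/2}$. By (6), the sequence $(a_sv_s)$ has seminorm at most $\max_\omega\|T\|^{1/2}$. So does the corresponding sequence for the first $k-1$ iterates.

The difference of these two sequences has only the entries $-a_{k-1}v_k$ and $a_kv_k$. Since $\Gamma_0=T$, its seminorm is at least $(a_k-a_{k-1})(\mathbb E\|z^\star-z^k\|_T^2)^{1/2}$. Lemma 1 now gives (11).

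For the second claim, take $a_s=1/2$ and $b_s=s$. Let $\bar z$ be the mean of $z^1,\dots,z^k$, so that $\sum_ssv_s=k(z^\star-\bar z)$. Then (13) and the positivity of $\Gamma$ give
$$
4k^2\|z^\star-\bar z\|_T^2+4\mathcal M\le c\|z^\star\|_T^2+\tau\|z^\star\|^2. \tag{14}
$$
In particular, $\epsilon_k\to0$.

A restart removes the term with $c$. Take a normalized test with $k_0+D+k$ rounds, and let $\tilde z=\mathbb E[z^\star\mid\omega,z^1,\dots,z^{k_0}]$. Then
$$
\mathbb E\|z^\star-\tilde z\|^2\le1,\qquad\mathbb E\|z^\star-\tilde z\|_T^2\le\epsilon_{k_0}^2 .
$$
By (4), $\tilde z$ is conditionally uncorrelated with $z^\star-z^t$ for $t\ge k_0+D$. Subtracting $\tilde z$ from $z^\star$ and from the last $k$ iterates therefore gives a $k$-round test, whose value is at least that of the original. By (6), (14) and Lemma 1,
$$
4k^2\epsilon_{k_0+D+k}^2\le c\,\epsilon_{k_0}^2+\tau .
$$
Let $k\to\infty$, and then $k_0\to\infty$. □

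**Remark 1:** In (12), the matrix $\Lambda_1$ is block diagonal and plays the role of the step matrix in [6]. The matrix $\Lambda_{m+1}$ reaches $m$ hops and acts on increments that are $m$ rounds old.

Conversely, a graph covariance provides tests.

**Lemma 5:** Fix $\omega$ and a graph covariance $V$.

1) If $\alpha>0$ and $\sum_m\cosh(\alpha m)\gamma_m<0$, then $\epsilon_k\ge c_0e^{-\alpha k}$ for some $c_0>0$ and all $k$.

2) If $T\sum_mV_m=0$ and $\tau_V>0$, then $\liminf_k2k\epsilon_k\ge\sqrt{\tau_V}$.

*Proof.* In the second case, put $\alpha=0$. We first arrange that
$$
\varrho_i:=\sum_m\cosh(\alpha m)\operatorname{Re}\operatorname{tr}(TV_m)_{ii}\le0\quad\text{for every }i. \tag{15}
$$
In the second case, all $\varrho_i$ are zero. In the first, consider the real symmetric matrix with entries $\sum_m\cosh(\alpha m)\operatorname{Re}\operatorname{tr}(T_{ij}(V_m)_{ji})$. Its entries have a negative sum, so it has an eigenvector $x$ with eigenvalue $\lambda<0$. Replacing $(V_m)_{ij}$ by $x_ix_j(V_m)_{ij}$ gives $\varrho_i=\lambda x_i^2$. After renormalization, both (15) and the hypothesis hold.

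Let $\xi$ have covariance $V$. Put $n=k+2D$ and $a_s=\cosh(\alpha s)$, and define
$$
z^\star=\sum_{|s|\le n}a_s\xi_s,\qquad z^t=\sum_{k+D-t<|s|\le n}a_s\xi_s .
$$
If $t-t'\ge d_{ij}$, the indices occurring in $z^\star-z^t$ and in $z^{t'}$ are more than $d_{ij}$ apart. This gives (4). Since $V$ is even and $a_{s+m}+a_{s-m}=2a_s\cosh(\alpha m)$, we have
$$
P_i^t=\varrho_i\sum_{|s|\le k+D-t}a_s^2\le0 .
$$
So this is a test, and $\mathbb E\|z^\star\|^2=\sum_{|s|\le n}a_s^2$.

Suppose that $\chi=\sum_sb_s\xi_s$ is such that $T\chi$ is uncorrelated with $\xi_u$ for $D<|u|\le n$. Then $T\chi$ is uncorrelated with all iterates. Lemma 1 and the Cauchy–Schwarz inequality give
$$
\epsilon_k^2\ge\frac{|\mathbb E\langle\chi,Tz^\star\rangle|^2}{\mathbb E\|\chi\|_T^2\ \sum_{|s|\le n}a_s^2}. \tag{16}
$$

In the first case, take $\chi=\xi_0$. The numerator is $(\sum_m\cosh(\alpha m)\gamma_m)^2>0$, and the denominator is $O(e^{2\alpha k})$.

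In the second case, take $b_s=\max(n+D-|s|,0)$. For $D<|u|\le n$, this sequence is affine on $[u-D,u+D]$. Hence $T\sum_mb_{u+m}V_m=b_uT\sum_mV_m=0$, as required. Now use $\sum_m\gamma_m=0$ and $\sum_{|u|\le n}|u+m|=n(n+1)+m^2$ to obtain
$$
\mathbb E\langle\chi,Tz^\star\rangle=-\sum_mm^2\gamma_m=\frac{\tau_V}2,
$$
$$
\mathbb E\|\chi\|_T^2=-\frac12\sum_m\gamma_m\sum_s(b_{s+m}-b_s)^2=\frac{k\tau_V}2+O(1).
$$
Since $\sum_{|s|\le n}a_s^2=2k+O(1)$, the right side of (16) is $(1+o(1))\tau_V/(4k^2)$. □

**Theorem 2:** On every fixed connected undirected graph, the long-horizon minimax error satisfies
$$
\lim_{k\to\infty}\epsilon_k^{1/k}=e^{-\alpha^\star},\qquad\lim_{k\to\infty}k\epsilon_k=\frac{\sqrt{\tau^\star}}2 .
$$
Moreover, with an empty supremum read as zero,
$$
\tau^\star=\sup\Big\{\tau_V:\ \omega\in[0,\pi],\ V\text{ a graph covariance},\ T(\omega)\sum_mV_m=0\Big\}. \tag{17}
$$
In Setting I, $\alpha^\star>0$. In Setting S, $\tau^\star>0$ unless $T(\omega)$ is block diagonal for every $\omega$.

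*Proof.* Lemma 4 gives both upper bounds. For $\alpha>\alpha^\star$, Lemmas 3 and 5 give $\epsilon_k\ge c_0e^{-\alpha k}$, which proves the first limit.

Let $0<\tau<\tau^\star$. For each positive integer $c$, Lemma 3 gives a frequency and a graph covariance with
$$
c\sum_m\gamma_m-\tau_V+\tau<0 .
$$
Here $\sum_m\gamma_m\ge0$, and $\tau_V$ is bounded. A limit point as $c\to\infty$ has $\sum_m\gamma_m=0$ and $\tau_V\ge\tau$. Both $T$ and $\sum_mV_m$ are positive semidefinite, so their product is zero. Lemma 5 now proves the second limit. Comparing Lemmas 4 and 5 shows that no $\tau_V$ in (17) exceeds $\tau^\star$, so (17) also follows.

In Setting I, $T\succeq\eta I$ for some $\eta>0$. Take $\Gamma_0=T$ and $\Gamma_m=\cosh(\alpha m)T-\eta I$ for $m\ge1$. The matrix in (10) is at least $\eta I$ when $\alpha=0$, so it remains positive definite for small $\alpha$.

In Setting S, a completion of $(c+2m^2)T+\tau I$ satisfies $\Gamma_0\pm\Gamma_1\succeq0$. With the block-diagonal matrix $L=\Lambda_1/2$, this reads
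$$
T\preceq L\preceq\tau I+(c+1)T. \tag{18}
$$
Hence $\sum_iz_i^\dagger T_{ii}z_i\le\tau\|z\|^2$ for $z\in\ker T$. If $\tau^\star=0$, the kernel is therefore a direct sum over the nodes. Since $H^{1/2}TH^{1/2}$ is an orthogonal projection, $T$ is then block diagonal. □

For coupled problems, the number of rounds needed for error $\epsilon\to0$ is thus asymptotic to $\ln(1/\epsilon)/\alpha^\star$ in Setting I and to $\sqrt{\tau^\star}/(2\epsilon)$ in Setting S.

**Remark 2:** These asymptotics are unchanged if the nodes must produce the estimate themselves. After $D$ further rounds, every node knows all iterates of Algorithm 1. Conversely, nodes that hold $b_N$-bit outputs can announce them in one further round.

The next result identifies a case in which a block-diagonal matrix determines both limits. The first formula has the Chebyshev form that is familiar from [12], [8].

**Proposition 2:** Suppose that $T_{ij}(\omega)=0$ whenever $d_{ij}\ge2$, as is the case on the complete graph. Let $L$ range over Hermitian block-diagonal matrices, and let $Z(\omega)$ be an orthonormal basis of $\ker T(\omega)$. In Setting I,
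$$
e^{-\alpha^\star}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\sup_\omega\min\{\kappa':\ T(\omega)\preceq L\preceq\kappa'T(\omega)\text{ for some }L\}.
$$
In Setting S,
$$
\tau^\star=\sup_\omega\ \inf_{L\succeq T(\omega)}\|Z(\omega)^\dagger LZ(\omega)\|.
$$

*Proof.* The necessary conditions $\Gamma_0\pm\Gamma_1\succeq0$ are now sufficient, because we can continue with $\Gamma_{m+2}=\Gamma_m$. For $\alpha^\star$ they read
$$
(\cosh\alpha-1)T\preceq\Lambda_1\preceq(\cosh\alpha+1)T,
$$
so $\coth^2(\alpha^\star/2)=\kappa$. For $\tau^\star$ they are (18), which implies $\|Z^\dagger LZ\|\le\tau$. Conversely, if $L\succ T$ and $\|Z^\dagger LZ\|<\tau$ at some frequency, then (18) holds strictly there for large $c$. It then holds at nearby frequencies, and compactness gives a common $c$. □

## VI. Examples

In both examples the graph is the path $1,\dots,M$. The matrix $T$ may be dense, so Proposition 2 does not apply.

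*An input-constrained cascade.* Let $x^i_{\ell+1}=ax_\ell^{i-1}+u_\ell^i$, with $x^0=0$ and $0<a<1$. Take $Q_i=1-a^2$ for $i<M$ and $Q_M=1$. Then
$$
T_{ij}(\omega)=R_{ij}+e^{\mathrm i\omega(j-i)}a^{|i-j|}.
$$
The kernel $a^{|s-u|}$ is positive semidefinite, so
$$
(\Gamma_m)_{ij}=R_{ij}+\tfrac12e^{\mathrm i\omega(j-i)}\big(a^{|i-j-m|}+a^{|i-j+m|}\big)
$$
is a completion for $\alpha=\ln(1/a)$. By (11), the error is $O(a^k)$, uniformly in $M$ if $\|R\|$ is bounded. In contrast, one exact gradient evaluation takes $M-1$ rounds.

*State constraints with a single input.* Consider Setting S with one scalar input and $H=I$. Then $T(\omega)=pp^\dagger$, where the unit vector $p(\omega)$ is the sinusoidal response of states and input. Let $\lambda_i=\|p_i\|^2$ be the fraction of its energy at node $i$. Let $\bar\imath$ and $\sigma(\omega)$ be the mean and standard deviation of the position $i$ under these weights.

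**Proposition 3:** For such a plant on the path, $\lim_kk\epsilon_k=\max_\omega\sigma(\omega)$.

*Proof.* We use (17). If $\sigma>0$, put $q_i=(i-\bar\imath)p_i/\sigma$. The graph covariance with spectral density $[q_iq_j^\dagger\cos((i-j)\theta)]_{ij}$ satisfies $T\sum_mV_m=0$ and $\tau_V=4\sigma^2$.

Conversely, take any $V$ in (17), with process $\xi$, and work in the Hilbert space of square-integrable random variables. The spectral density of $p^\dagger\xi_s$ is a nonnegative trigonometric polynomial that vanishes at zero. Hence $p^\dagger\xi_s=\zeta_s-\zeta_{s+1}$ for a stationary process $\zeta$ with
$$
n^{-1}\Big\|\sum_{s=1}^n\zeta_s\Big\|^2\to\tau_V/4 .
$$
The averages of $\zeta$ tend to zero. So $\zeta_s$ lies in the closed span of $\{p^\dagger\xi_u\}_{u<s}$, and also in that of $\{p^\dagger\xi_u\}_{u\ge s}$.

Let $\Pi_i^t$ project onto the closed span of the coordinates of $\xi_{j,u}$ with $u\le t-d_{ij}$. Put
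$$
X_i=\sum_{t=1}^n\Pi_i^t,\qquad\bar X=\sum_i\lambda_iX_i,\qquad Y_i=\sum_{s=1}^np_i^\dagger\xi_{i,s}.
$$
For neighbors, $\Pi_j^t\preceq\Pi_i^{t+1}$, and so $\|X_i-X_j\|\le|i-j|$ for all $i,j$. The projection $\Pi_i^t$ fixes $\xi_{i,s}$ for $s\le t$ and annihilates it for $s>t$. It also fixes $\zeta_1$ for $t\ge D$ and annihilates $\zeta_{n+1}$ for $t\le n-D$. Therefore
$$
\sum_i(X_i-\bar X)Y_i=\sum_{t=1}^n(\zeta_1-\zeta_{t+1})-\bar X(\zeta_1-\zeta_{n+1})=-\sum_{t=1}^n\zeta_{t+1}+O(1).
$$
For every unit vector $h$,
$$
\sum_i\lambda_i\|(X_i-\bar X)h\|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|(X_i-X_j)h\|^2\le\sigma^2 .
$$
Also $\|Y_i\|^2\le n\lambda_i\operatorname{tr}(V_0)_{ii}$. By the Cauchy–Schwarz inequality, $\|\sum_i(X_i-\bar X)Y_i\|\le\sigma\sqrt n$. Letting $n\to\infty$ gives $\tau_V\le4\sigma^2$. □

For the chain $x^1_{\ell+1}=u_\ell$, $x^i_{\ell+1}=ax_\ell^{i-1}$, with $a>0$ and the input at node 1, the weights are proportional to $(2,a^2,a^4,\dots)$. The optimal constant is asymptotic to $M/\sqrt{12}$ when $a=1$, and it stays bounded as $M\to\infty$ when $a\ne1$. On the complete graph it is at most $1/2$, as $L=I$ shows. The cost of sparse communication is thus set by the spatial spread of the plant's response, which can be much smaller than the diameter.

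## VII. Conclusions and future work

For long horizons and private convex local terms, the semidefinite program (3) gives the best accuracy obtainable in $k$ rounds on any known communication schedule, and Algorithm 1 approaches it. On a fixed connected undirected graph, the completion problem (10) gives the exact asymptotic number of rounds.

The results concern a single optimization problem, and we make no closed-loop claim. The lower bound does not exclude faster methods for short horizons or for constraints that act separately on each time step. It remains to find the shortest horizon at which (3) becomes tight, and an analogue of Theorem 2 for directed graphs.
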